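# Round–Communication Tradeoffs for Ridge Regression with Sparse Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to find a $(1+\epsilon)$-approximate minimizer of $\|Ax-b\|_2^2+\lambda\|x\|_2^2$ over $x\in\mathbb{R}^d$. The rows of $[A,b]$ are divided among $s$ servers, each row has at most $t$ non-zero entries, and the statistical dimension is at most $k$. For constant $s$ and $t$, Kacham and Woodruff gave a deterministic one-round protocol that sends coresets and uses $O(k/\epsilon)$ words. We determine how much can be saved by other messages, more rounds, or randomness.

For every fixed $r$, the deterministic $r$-round complexity is $\Theta(stk\,\epsilon^{-1/r})$ words. This holds for $s,t\ge2$ and inputs of size $\mathrm{poly}(k)$, when $C_r\log k\le\epsilon^{-1/r}\le k^{0.9}/t$ and $d\le tk\,\epsilon^{-1/r}$. For larger $d$, an extra term $s\min(d,tk/\epsilon)$ is necessary and sufficient, up to the word size. The randomized complexity is $tk\,(s/\epsilon)^{1/r}$ up to logarithmic factors, when $d=O(k)$ and $Cr^2s\le(s/\epsilon)^{1/r}\le k/(rt)$. Finally, for $\epsilon\ge V^{-O(1)}$, solving a Laplacian system on $V$ vertices to error $\epsilon$ in $V\,\mathrm{polylog}\,V$ space takes $\Omega(\log(1/\epsilon)/\log\log V)$ passes over the edges. This matches preconditioning with a spectral sparsifier.

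## 1 Introduction

In distributed ridge regression, the examples are spread over $s$ servers, and a coordinator must output a vector $\hat x$ with

$$\|A\hat x-b\|_2^2+\lambda\|\hat x\|_2^2\le(1+\epsilon)\,\mathrm{OPT}.$$

Each server can send its covariance matrix, at a cost of about $d^2$ words. When the examples are sparse, it can be much cheaper to send a few weighted examples. Kacham and Woodruff (2020) showed that $O((\mathtt{sd}_\lambda+1)/\epsilon)$ deterministically chosen examples per server suffice when $s$ is constant, where $\mathtt{sd}_\lambda$ is the statistical dimension.

They also proved a matching lower bound on coreset size. That bound uses $d$ response columns and assumes that the output is the minimizer of the reweighted problem, so it does not bound communication. Three ways to improve their protocol therefore remain open: the servers could send something other than examples, interact with the coordinator, or use randomness.

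We settle all three over a wide range of parameters, with a single response. In one round, nothing beats coresets by more than a constant factor. With $r$ rounds, $1/\epsilon$ improves to $\epsilon^{-1/r}$ and no further. Randomness then saves a factor of about $s^{1-1/r}$.

### 1.1 Previous Work

For one response, the protocol of Kacham and Woodruff (2020) uses $O(st(\min(s\cdot\mathtt{sd}_\lambda,\mathtt{rank}(A))+1)/\epsilon)$ words. It builds on Batson et al. (2012) and Cohen et al. (2016).

For dense rows, nearly tight bounds are due to Vempala et al. (2020) and Ghadiri et al. (2024). The latter also give a high-accuracy protocol based on preconditioned iteration, and a lower bound that grows logarithmically in $1/\epsilon$. Li et al. (2023) and Kacham and Woodruff (2022) prove lower bounds when the matrix is shared additively, which is a different model.

The closest lower bound for sparse rows is that of Carlson et al. (2019), following Andoni et al. (2016). It says that a sketch preserving all cuts of a graph to within $1\pm\delta$ needs $\Omega(V\log V/\delta^2)$ bits. It concerns a single message that must answer all queries.

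The closest work on rounds is by Arjevani and Shamir (2015). They prove an unconditional one-round bound for dense quadratics, and multi-round bounds for algorithms that satisfy a linear span assumption. We borrow their use of a chain whose links alternate between servers. Dereziński et al. (2026) prove lower bounds for linear systems accessed through matrix-vector products. Our bounds make no assumption on the form of the messages.

Liu et al. (2023) solve Laplacian systems in a stream by preconditioning with a sparsifier. We know of no earlier lower bound matching the resulting tradeoff between passes and space.

Our proof follows the pattern of pointer chasing (Nisan and Wigderson, 1993). Langberg et al. (2019) use an entropy induction for chains of matrix-vector products over $\mathbb{F}_2$ on a path network. We need to tolerate approximation, so we use transportation inequalities (Marton, 1996; Otto and Villani, 2000). We also use the fact that most projections of a well-spread distribution are nearly Gaussian (Diaconis and Freedman, 1984; Reeves, 2017).

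### 1.2 Our Contributions

Throughout, there are $s\ge2$ servers, every row of $[A,b]$ has at most $t\ge2$ non-zero entries, and $\mathtt{sd}_\lambda(A)\le k$, where $1\le k\le d$. The model is defined in Section 2.1. The upper bounds combine known tools, and the lower bounds are the main contribution.

**Theorem 1.1.** *For $\lambda>0$, $\epsilon\in(0,1)$ and $r\ge1$, there is a deterministic $r$-round protocol using $O(stk\,\epsilon^{-1/r}+(r-1)sd)$ words.*

**Theorem 1.2.** *Fix any $\lambda\in[0,1]$. Every deterministic $r$-round protocol uses*

*(a) $\Omega(stk\,\epsilon^{-1/r}/r^2)$ bits, if $Cr^2\le\epsilon^{-1/r}\le k/(rt)$;*

*(b) $\Omega_r(stk\,\epsilon^{-1/r}\log k)$ bits, if $C_r\log k\le\epsilon^{-1/r}\le k^{0.9}/t$.*

*For $r=1$, both bounds also hold for randomized protocols.*

The hard inputs have $O(sk^2)$ rows. On inputs of size $\mathrm{poly}(k)$, a word has $O_r(\log k)$ bits in this range. So for fixed $r$, part (b) matches Theorem 1.1 up to a constant factor if $r=1$ or $d\le tk\,\epsilon^{-1/r}$. The next theorem handles larger $d$.

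**Theorem 1.3.** *If $\epsilon\le10^{-5}$ and $t\le d$, then for a suitable $\lambda>0$, every deterministic protocol uses $\Omega(s\min(d,tk/\epsilon))$ bits, whatever the number of rounds.*

Hence, for fixed $r$ and in the range of Theorem 1.2(a), the worst-case deterministic complexity over $\lambda>0$ is

$$s\left(tk\,\epsilon^{-1/r}+\min(d,\,tk/\epsilon)\right)$$

up to a factor of the word size.

**Theorem 1.4.** *Let $R=(s/\epsilon)^{1/r}$ satisfy $Cr^2s\le R\le k/(rt)$. For $\lambda\in[0,1]$, every randomized $r$-round protocol uses $\Omega(tkR/r^2)$ bits. For $\lambda>0$, there is one using $O((tkR+rsd)\log(nd))$ words, where $n$ is the number of rows.*

**Theorem 1.5.** *Let $L$ be the Laplacian of a graph on $V$ vertices whose edges, with weights of $O(\log(V/\epsilon))$ bits, arrive in a stream. Let $\phi=L^+(e_{w_+}-e_{w_-})$ for two fixed vertices $w_\pm$. Suppose a $p$-pass algorithm computes from its final memory, with probability $2/3$, a vector $\hat\phi$ with $\|\hat\phi-\phi\|_L^2\le\epsilon\|\phi\|_L^2$. If $Cp^2\le\epsilon^{-1/p}\le V/p$, it uses $\Omega(V\epsilon^{-1/p}/p^4)$ bits of memory.*

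*In particular, for $\epsilon\ge V^{-O(1)}$, memory $V\,\mathrm{polylog}\,V$ requires $\Omega(\log(1/\epsilon)/\log\log V)$ passes.*

For comparison, a one-pass sparsifier (Kyng et al., 2017) followed by preconditioned iteration, as in Liu et al. (2023), uses $V\epsilon^{-1/p}\,\mathrm{polylog}(V/\epsilon)$ bits in $p$ passes.

The idea behind the lower bounds is the following. Rows with $t$ non-zero entries can couple two groups of variables, at strength $D^{-1/2}$, through a matrix with about $tD$ entries per row. After $r$ such links, the last group of variables still accounts for about a $D^{-r}$ fraction of the objective. For $D\approx\epsilon^{-1/r}$, the coordinator must therefore approximate a product of $r$ matrices and a vector. It is one round short of computing this product link by link, and we show that it must then pay for the entries of the matrices.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_H^2=x^THx$. The statistical dimension is $\mathtt{sd}_\lambda(A)=\mathrm{tr}(A^TA(A^TA+\lambda I)^{+})$. If $H=A^TA+\lambda I$ and $x^*$ is optimal, then the cost of $x$ is $\mathrm{OPT}+\|x-x^*\|_H^2$.

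The standard Gaussian measure on $\mathbb{R}^N$ is $\gamma$. Relative entropy, $\mathrm{KL}$, is measured in nats. The quantity $W_2^2(\mu,\nu)$ is the least value of $\mathbb{E}\|X-Y\|^2$ over couplings of $X\sim\mu$ and $Y\sim\nu$. The letters $c,C$ denote absolute constants, and $c_r,C_r$ depend only on $r$.

### 1.4 Preliminaries

**Fact 1.6** (Kacham and Woodruff, 2020, proof of Theorem 3.1). *For $\mu\ge0$ and $\delta\le1/2$, one can deterministically find a matrix $S$ that selects and scales $O((\mathtt{sd}_\mu(A)+1)/\delta^2)$ rows, such that for all $x\in\mathbb{R}^d$ and $y\in\mathbb{R}$,*

$$\left|\|S(Ax+yb)\|^2-\|Ax+yb\|^2\right|\le\delta\left(\|Ax+yb\|^2+\mu\|x\|^2\right).$$

**Fact 1.7** (Otto and Villani, 2000). *Let $\pi$ be Haar measure on a product of copies of $SO(m)$, with $m\ge4$. Any $M\sim\nu$ on this group can be coupled with $U\sim\pi$ so that $\mathbb{E}\|M-U\|_F^2\le16\,\mathrm{KL}(\nu\|\pi)/m$.*

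This is the transportation inequality for a manifold with Ricci curvature at least $(m-2)/4$. See Meckes (2019, Chapter 5) for the curvature of $SO(m)$.

**Fact 1.8** (Tropp, 2012). *Let $Q$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $1/D$, with $\mathbb{E}Q=I$. For $\eta\le1$, $\Pr[\|Q-I\|>\eta]\le2Ne^{-\eta^2D/3}$.*

**Fact 1.9** (Bandeira and van Handel, 2016, with Talagrand's convex concentration inequality). *Take an $N\times N$ matrix whose rows and columns have norm at most $2$ and whose entries are at most $m^{-1/2}$ in absolute value, where $m\ge\log N$. Multiply its entries by independent random signs. With probability $1-Ce^{-cm}$, the result has norm at most an absolute constant $K_0\ge1$.*

## 2 Upper Bounds for Ridge Regression

### 2.1 Communication Model

All parameters, including $\lambda$ and an upper bound $n$ on the number of rows, are public. The input entries and $\lambda$ are multiples of $1/P$ of magnitude at most $P$, where $P=\mathrm{poly}(nds/\epsilon)$. A *word* has $\log P$ bits.

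In a *round*, the coordinator sends a message to each server, and then each server replies. Given the past, the possible replies form a prefix-free set. The coordinator produces its output after the last round.

The cost of a deterministic protocol is the largest total number of bits it sends. A randomized protocol has shared coins and must succeed with probability $2/3$ on every input. Its cost is the largest expected number of bits over all inputs.

### 2.2 Deterministic and Randomized Protocols

*Proof of Theorem 1.1.* Let $\delta=\epsilon^{1/(2r)}/4$. In the first round, as in Kacham and Woodruff (2020), server $i$ sends the coreset of Fact 1.6 for its rows $[A_i,b_i]$, with $\mu=\lambda/s$. The function $f(X)=d-\lambda\,\mathrm{tr}(X+\lambda I)^{-1}$ is concave on positive semidefinite matrices. Hence

$$\sum_i\mathtt{sd}_{\lambda/s}(A_i)=\sum_if(sA_i^TA_i)\le s\,f(A^TA)\le sk,$$

and this round costs $O(stk/\delta^2)$ words.

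Let $G$ be the matrix of the quadratic form $\|Ax+yb\|^2+\lambda\|x\|^2$, and let $\tilde G$ be its analogue for the union of the coresets. Let $H$ and $\tilde H$ be their leading $d\times d$ blocks. Summing Fact 1.6 over the servers gives $-\delta G\preceq\tilde G-G\preceq\delta G$. Let $x_1$ solve the coreset problem, and put $e=x_1-x^*$. The two sets of normal equations give

$$(1-\delta)\|e\|_H^2\le e^T\tilde He=(e,0)^T(G-\tilde G)(x^*,-1)\le\delta\|e\|_H\sqrt{\mathrm{OPT}}.$$

In each later round, the coordinator sends $x_j$ and receives the vectors $A_i^T(A_ix_j-b_i)$. It now knows $H(x_j-x^*)$ and sets $x_{j+1}=x_j-\tilde H^{-1}H(x_j-x^*)$. This multiplies the error in the $H$-norm by at most $\delta/(1-\delta)$. Therefore $\|x_r-x^*\|_H\le3^{-r}\sqrt{\epsilon\,\mathrm{OPT}}$.

It remains to round the messages. Apply Fact 1.6 with $\delta/4$ in place of $\delta$, discard weights below $\delta/4$, and round the others to relative error $\delta/4$. The bound on $\tilde G-G$ still holds. Each remaining weight is at most $\mathrm{poly}(P)$, so it fits in $O(1)$ words. The eigenvalues of $H$ lie between $1/P$ and $\mathrm{poly}(P)$. Unless $b=0$, we also have $\mathrm{OPT}\ge\lambda\|b\|^2/(\lambda+\|A\|^2)\ge1/\mathrm{poly}(P)$. So $O(1)$ words per coordinate keep the total rounding error below $\frac12\sqrt{\epsilon\,\mathrm{OPT}}$. If $b=0$, all iterates are zero. □

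*Proof of the upper bound in Theorem 1.4.* Let $\delta=R^{-1/2}/4$. Run the first round above with accuracy $\sqrt s\,\delta\le1/4$, at a cost of $O(tkR)$ words.

In the second round, the coordinator also sends $\Pi\tilde H^{-1/2}$, where $\Pi$ is a Johnson–Lindenstrauss matrix with $O(\log n)$ rows, as in Spielman and Srivastava (2011). With probability $0.9$, this lets the servers estimate every score $a^TH^{-1}a$ to within a constant factor. These scores sum to at most $k$.

Along with its gradient, each server sends each of its rows with probability $C\delta^{-2}\log(2d)$ times the estimate, capped at $1$. In expectation, $O(kR\log(2d))$ rows are sent in all. By Fact 1.8, with probability $0.9$ the reweighted sample gives a $(1\pm\delta)$-approximation of $H$. Using it as the preconditioner in rounds $2,\dots,r$ gives error at most $\sqrt s\,(4\delta/3)^r\sqrt{\mathrm{OPT}}=3^{-r}\sqrt{\epsilon\,\mathrm{OPT}}$. Rounding is handled as before. □

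## 3 Lower Bounds for Chains of Matrix-Vector Products

### 3.1 The Chain Problem

An *ensemble* is a probability space $(\Omega,\pi)$ together with an $N\times N$ matrix $M(\omega)$ for each $\omega\in\Omega$. For a measure $\nu$ on $\Omega$ and a vector $y$, let $\nu_y$ be the law of $M(\omega)y$ when $\omega\sim\nu$.

**Definition 3.1.** *A concave non-decreasing function $\psi$ is a* profile *of the ensemble if, for every random probability measure $\nu$ with $\mathbb{E}\nu=\pi$, and for $y\sim\gamma$ independent of $\nu$,*

$$\mathbb{E}\,W_2^2(\nu_y,\gamma)\le N\,\psi\big(\mathbb{E}\,\mathrm{KL}(\nu\|\pi)\big).$$

A small profile means that a short message about $M$, written before $y$ is known, leaves $My$ close to a fresh Gaussian vector.

Fix ensembles $(\Omega_j,\pi_j)$ with profiles $\psi_j$, for $j=1,\dots,r$, all of whose matrices have norm at most $K\ge1$. Put $\Lambda=1000K^r$. The *chain problem* has the following inputs.

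- Each layer $j\ge1$ has $q$ *owners*, and each of them holds an element of $\Omega_j$. Let $\bar M_j$ be the average of their $q$ matrices.
- The owners of layer $0$ all hold the same vector $x_0\in[-\Lambda,\Lambda]^N$.
- A player may own several layers, but not two consecutive ones.

Let $x_j=\bar M_jx_{j-1}$. The goal is to output $\hat u$ with $\|\hat u-x_r\|\le\sqrt N/10$.

The players write public prefix-free messages in a fixed order, and $\hat u$ depends only on the messages and the shared coins. A protocol is *delayed* if its messages can be cut into consecutive *epochs* $0,\dots,r$, such that the owners of layer $j$ are silent in epoch $j$.

**Lemma 3.2.** *Suppose a delayed protocol of cost $B$ solves the chain problem. Assume that it is deterministic, or that $q=1$ and it succeeds with probability $2/3$. Then there are $h_1,\dots,h_r\ge0$ with*

$$\sum_jh_j\le B/q\qquad\text{and}\qquad K^r\sum_j\sqrt{\psi_j(h_j)}\ge\frac1{100}.$$

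*If $q=1$, then $h_1$ is at most the expected number of bits that the owner of layer $1$ writes in epoch $0$, on independent inputs with laws $\pi_j$.*

*Proof.* We generate a transcript and an input together. For each player $i$ we keep a law $\mu_i$ on its matrices that have not yet been fixed. Initially $\mu_i$ is the product of the relevant $\pi_j$. Draw the shared coins, if any, and run the protocol as follows.

1. When player $i$ is to speak, draw its message from the distribution induced by $\mu_i$, and condition $\mu_i$ on this message.
2. At the end of epoch $0$, draw $y_0\sim\gamma$. Let $x_0$ be $y_0$ with its coordinates clipped to $[-\Lambda,\Lambda]$. No earlier message needs $x_0$.
3. At the end of epoch $j\ge1$, let $\nu_{ij}$ be the layer-$j$ marginal of $\mu_i$, for each owner $i$. Choose a coupling of $\omega\sim\nu_{ij}$ and $y\sim\gamma$ that minimizes $\mathbb{E}\|M(\omega)y_{j-1}-y\|^2$. Draw one fresh $y_j\sim\gamma$, *common to all owners*. Draw each $\omega_{ij}$ from its coupling conditioned on $y=y_j$. Fix this as the layer-$j$ input of player $i$, and condition $\mu_i$ on it.

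The optimal couplings can be chosen measurably. In step 3, given the history before that step, each $\omega_{ij}$ has law $\nu_{ij}$.

*Correctness.* Almost surely, each player's final input is consistent with all its messages. So the transcript is the one that the protocol produces on this input. A deterministic protocol therefore succeeds with probability $1$, although the owners' inputs are correlated in a way that depends on the protocol.

Now let $q=1$. In an ordinary run on independent inputs, the players' remaining inputs stay independent, with laws $\mu_i$, given the coins, the messages and the layers fixed so far. So our process has the law of an ordinary run, and the protocol succeeds with probability at least $2/3$.

*Information.* Let $\Delta_i$ be the relative entropy of $\mu_i$ from the corresponding product of the $\pi_j$. It starts at zero and is never negative. Step 1 raises its expectation by the entropy of the message, which is at most the expected length of the message. By the chain rule, step 3 lowers its expectation by $\mathrm{KL}(\nu_{ij}\|\pi_j)$. Define

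$$h_j=\frac1q\sum_{i\text{ owns }j}\mathbb{E}\,\mathrm{KL}(\nu_{ij}\|\pi_j).$$

Then $\sum_jh_j\le B/q$. The bound on $h_1$ follows in the same way, since the owner of layer $1$ is silent in epoch $1$. Every step preserves the expectation of the marginals not yet fixed, so $\mathbb{E}\nu_{ij}=\pi_j$.

*Distance.* An owner of layer $j$ does not own layer $j-1$ and is silent in epoch $j$. Thus $\nu_{ij}$ is determined *before $y_{j-1}$ is drawn*, and is independent of it. Definition 3.1, convexity of the squared norm, and concavity of $\psi_j$ give

$$\mathbb{E}\|\bar M_jy_{j-1}-y_j\|^2\le N\psi_j(h_j).$$

Clipping moves a number $g$ by at most $g^2/(4\Lambda)$, so $\mathbb{E}\|x_0-y_0\|^2\le N/\Lambda^2$. Since

$$x_j-y_j=\bar M_j(x_{j-1}-y_{j-1})+(\bar M_jy_{j-1}-y_j),$$

the triangle inequality yields

$$\left(\mathbb{E}\|x_r-y_r\|^2/N\right)^{1/2}\le\frac1{1000}+K^r\sum_j\sqrt{\psi_j(h_j)}.$$

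Suppose the last term is below $1/100$. By Markov's inequality, $\|x_r-y_r\|\le\sqrt N/10$ with probability at least $0.98$. Then $\|\hat u-y_r\|\le\sqrt N/5$ with probability greater than $1/2$. But $y_r$ is drawn after $\hat u$ is determined, and any ball of radius $\sqrt N/5$ has Gaussian measure at most $(e/25)^{N/2}<1/3$. This is a contradiction. □

### 3.2 Two Ensembles

Let $m=(t-1)D$ divide $N$. A *splitting* of a matrix $M$ writes its $a$-th row as $v_{a1}+\dots+v_{aD}$, where each *piece* $v_{a\ell}$ has at most $t-1$ non-zero entries. Put $Q=\sum_{a,\ell}v_{a\ell}v_{a\ell}^T$.

The first ensemble has $K=1$, which allows long chains.

**Lemma 3.3.** *If $m\ge4$, there is an ensemble of split matrices with $\|M\|=1$, $Q=I$, and profile $\psi(h)=32h/(Nm)+4/m$.*

*Proof.* Let $M$ be block diagonal with $N/m$ independent Haar blocks from $SO(m)$. Cut the columns of each block into $D$ groups of size $t-1$, and split the rows accordingly. The columns are orthonormal, so $Q=I$.

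Given $\nu$, couple $M\sim\nu$ with a Haar matrix $U$ by Fact 1.7, independently of $y$. Then

$$\mathbb{E}\|My-Uy\|^2=\mathbb{E}\|M-U\|_F^2\le16\,\mathrm{KL}(\nu\|\pi)/m.$$

Given $y$, the blocks of $Uy$ have independent uniform directions. Rescale each block to a fresh $\chi_m$-distributed length. The result has law $\gamma$ given $y$. Each block moves by expected squared distance $2\,\mathrm{Var}(\chi_m)\le2$. Combining the two bounds and averaging over $\nu$ proves the claim. □

The second ensemble stores information in the *positions* of its entries. This is the source of the factor $\log k$ in Theorem 1.2(b).

**Lemma 3.4.** *Let $g=N/m\ge2$, $0<\eta\le1$ and $D\ge C\eta^{-2}\log N$. There is an ensemble of split matrices with $\|M\|\le K_0$, $\|Q-I\|\le\eta$, and profile*

$$\psi(h)=C\left(\frac{1+h/(Nm)}{\ln g}\right)^{1/3}.$$

*Proof.* Divide the columns into $m$ groups of size $g$. Independently for every row and every group, place one entry $\pm m^{-1/2}$ with a uniform sign at a uniform position. Each piece consists of $t-1$ consecutive groups.

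The pieces are independent, have squared norm $1/D$, and satisfy $\mathbb{E}Q=I$, so Fact 1.8 applies. The diagonal of $Q$ lists the squared column norms of $M$ and depends only on the positions. Applying Fact 1.9 given the positions, we find that both required norm bounds hold with probability at least $1-1/N$.

When they fail, replace $M$ by $I$, split so that $Q=I$. Since $\mathbb{E}\nu=\pi$ and $\|M-I\|_F^2\le4N$, this replacement moves $My$ by expected squared distance at most $4$. It therefore suffices to prove the profile for the unmodified matrices.

Fix $\nu$. We draw the rows in order. Let $\rho$ be the law of row $a$ given the earlier rows, and let $h_a$ be its relative entropy from the law of a row under $\pi$. By the chain rule, $\sum_a\mathbb{E}h_a=\mathrm{KL}(\nu\|\pi)$.

Let $v,v'$ be independent samples from $\rho$, and let $Z$ be the number of positions they share. If $v$ were instead drawn under $\pi$, then for every fixed $v'$ we would have $\mathbb{E}g^Z=(2-1/g)^m\le e^m$. The variational formula for relative entropy now gives $\mathbb{E}Z\le(h_a+m)/\ln g$. Hence

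$$\mathbb{E}|\langle v,v'\rangle|\le\kappa_a:=\frac{1+h_a/m}{\ln g}.$$

Let $F_y$ be the distribution function of $\langle v,y\rangle$ for fixed $y$, and let $\Phi$ be the standard normal distribution function. Since $\|v\|=1$, we have $\mathbb{E}_yF_y=\Phi$. For jointly Gaussian standard variables $G,G'$ with correlation $\varrho$, the Hermite expansion gives $\mathrm{Cov}(f(G),f(G'))\le|\varrho|\,\mathrm{Var}f(G)$. Taking $G=\langle v,y\rangle$ and $G'=\langle v',y\rangle$, we get

$$\mathrm{Var}_yF_y(u)\le\kappa_a\,\Phi(u)(1-\Phi(u)).$$

Given $y$ and everything drawn so far, couple $\langle v,y\rangle$ monotonically with a standard normal variable $y'_a$. Put $\xi=\langle v,y\rangle-y'_a$. The earlier rows are independent of $y$, so conditionally on those rows,

$$\mathbb{E}|\xi|=\mathbb{E}_y\int|F_y(u)-\Phi(u)|\,du\le C\sqrt{\kappa_a}.$$

Also $\xi$ is a difference of two standard normal variables, so $\mathbb{E}\xi^4\le48$. Hölder's inequality gives $\mathbb{E}\xi^2\le(\mathbb{E}|\xi|)^{2/3}(\mathbb{E}\xi^4)^{1/3}\le C\kappa_a^{1/3}$.

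Each $y'_a$ is standard normal given $y$ and the past, so $y'$ has law $\gamma$ given $y$. Summing over $a$, averaging over $\nu$, and applying Jensen's inequality proves the claim. □

## 4 Lower Bounds for Ridge Regression

### 4.1 Encoding a Chain with Sparse Rows

Consider a chain problem in which the matrices of layer $j$ have $D_j$ pieces per row and satisfy $\|Q-I\|\le\eta$. Let layer $0$ also have $q$ owners. Assume that

$$\eta+\frac1{\min_jD_j}\le\theta:=\frac1{10^5(r+1)K^{3r+1}},\qquad\epsilon\prod_jD_j\le\left(\frac{c_0}{K^2}\right)^r,\tag{4.1}$$

where $c_0=10^{-12}$. Put $\delta_j=D_j^{-1/2}$.

The unknown of the regression problem is $z=(z_0,\dots,z_r)$, with each $z_j\in\mathbb{R}^N$. We describe the rows as linear forms in $z$.

- An owner of layer $0$ holds the rows $z_0(a)$, with labels $x_0(a)$.
- An owner of layer $j\ge1$ holds the rows $\delta_jz_j(a)-\langle v_{a\ell},z_{j-1}\rangle$, one for each piece of its matrix, with label $0$.
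- An owner of layer $r$ also holds the rows $z_r(a)$, with label $0$.

Every row has at most $t$ non-zero entries, counting its label. The squares of one owner's rows of the second kind sum to

$$\|z_j\|^2-2\delta_j\langle z_j,Mz_{j-1}\rangle+z_{j-1}^TQz_{j-1}.$$

So for $\lambda\in[0,1]$, the objective divided by $q$ is

$$z^THz-2\langle x_0,z_0\rangle+\|x_0\|^2.\tag{4.2}$$

Here $H$ is symmetric and block tridiagonal, with subdiagonal blocks $-\delta_j\bar M_j$. Its diagonal blocks are $\alpha I+E_j$, where $\alpha=2+\lambda/q\in[2,3]$ and $\|E_j\|\le\eta$. By (4.1), $H\succeq I$. Let $z^*$ be the minimizer.

**Lemma 4.1.** *Let $\beta_j=\delta_1\cdots\delta_j/\alpha^{j+1}$. If (4.1) holds and $\|\hat z-z^*\|\le3\Lambda\sqrt{\epsilon N}$, then $\hat u=\hat z_r/\beta_r$ solves the chain problem.*

*Proof.* Write $z_j^*=\beta_ju_j$. Dividing the $j$-th block of the normal equations by $\alpha\beta_j$ gives $u_0=x_0+w_0$ and $u_j=\bar M_ju_{j-1}+w_j$, where

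$$w_j=-\alpha^{-1}E_ju_j+\alpha^{-2}\delta_{j+1}^2\bar M_{j+1}^Tu_{j+1}.$$

The second term is absent when $j=r$. Let $U=\max_j\|u_j\|$. Then $\|w_j\|\le K\theta U$, and so

$$\|u_j-x_j\|\le(r+1)K^{r+1}\theta U=\frac{U}{10^5K^{2r}}.$$

It follows that $U\le2K^r\|x_0\|\le2000K^{2r}\sqrt N$, and hence $\|u_r-x_r\|\le\sqrt N/50$. Finally, (4.1) gives

$$\|\hat u-u_r\|\le3^{r+2}\Lambda\Big(\epsilon N\prod_jD_j\Big)^{1/2}\le9000\,(9c_0)^{r/2}\sqrt N\le\sqrt N/20.\qquad\square$$

The minimum of (4.2) is at most $\Lambda^2N$. So every $(1+\epsilon)$-approximate solution is within $\Lambda\sqrt{\epsilon N}$ of $z^*$.

To meet the precision requirement, each owner rounds its entries to multiples of $1/P$ before running the regression protocol. Since $H\succeq I$, a sufficiently large polynomial $P$ keeps every $(1+\epsilon)$-approximate solution of the rounded problem within $3\Lambda\sqrt{\epsilon N}$ of $z^*$. Thus a protocol for regression solves the chain problem.

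### 4.2 Protocols with $r$ Rounds

Divide the servers into an odd team and an even team, and take the owners of layer $j$ from the team with the parity of $j$. Make all replies public. The coordinator's messages can then be omitted.

Replies within a round do not depend on each other, so we may order them freely. In round $j$, list the team with the parity of $j$ first. Let epoch $0$ consist of the odd team's first replies. For $j\ge1$, let epoch $j$ consist of the replies of the team with the parity of $j+1$ in round $j$ and, if it exists, in round $j+1$. With this order, every $r$-round protocol is delayed.

Below, $m_j=(t-1)D_j$, and $N$ is the largest multiple of $\max_jm_j$ with $(r+1)N\le k$. The hypotheses ensure $N\ge k/(4r)$. We add zero columns to reach dimension $d$. The statistical dimension is then at most $k$. Let $B$ be the cost of the protocol.

*Proof of Theorem 1.2 for deterministic protocols.* Take $q=\lfloor s/2\rfloor$, and let every $D_j$ equal $D=\lfloor c_0K^{-2}\epsilon^{-1/r}\rfloor$. Put $m=(t-1)D$.

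(a) Use Lemma 3.3, so that $K=1$ and $\eta=0$. If $C$ is large, then (4.1) holds and $m\ge(400r)^2$. Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\frac1{100}\le\sum_j\sqrt{\frac{32h_j}{Nm}}+\frac{2r}{\sqrt m}\le\sqrt{\frac{32rB}{qNm}}+\frac1{200}.$$

Therefore $B=\Omega(qNm/r)=\Omega(stk\,\epsilon^{-1/r}/r^2)$.

(b) Use Lemma 3.4 with $K=K_0$ and $\eta=\theta/2$. If $C_r$ is large, then its hypotheses and (4.1) hold, $k$ is large in terms of $r$, and $g\ge k^{0.05}$. Lemma 3.2 gives $\psi(B/q)\ge c_r$. After decreasing $c_r$, this says

$$1+\frac B{qNm}\ge c_r\ln g.$$

Hence $B=\Omega_r(qNm\log k)=\Omega_r(stk\,\epsilon^{-1/r}\log k)$. □

*Proof of the lower bound in Theorem 1.4, and of the last sentence of Theorem 1.2.* Take $q=1$, $D_1=\lfloor c_0K^{-2}R/s\rfloor$, and $D_j=sD_1$ for $j\ge2$. Since $\epsilon R^r=s$, the second condition in (4.1) holds.

We first choose the owner of the odd layers. Give *every* server an independent input with the distribution that this owner's input would have. This is a valid regression instance, so some server's first reply has expected length at most $B/s$. That reply depends only on the server's own input and the coins.

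Now give the odd layers to this server, the even layers to another, and nothing to the rest. Lemma 3.2 gives $h_1\le B/s$ and $\sum_jh_j\le B$. Put $m=sm_1$, so that $h_1/m_1\le B/m$ and $m_j=m$ for $j\ge2$.

Use the ensembles of Lemma 3.3. The hypothesis $R\ge Cr^2s$ gives the first condition in (4.1), and also $m_1\ge(400r)^2$. As above,

$$\frac1{100}\le(1+\sqrt r)\sqrt{\frac{32B}{Nm}}+\frac1{200}.$$

So $B=\Omega(Nm/r)=\Omega(tkR/r^2)$.

When $r=1$, the only matrix layer has $D_1=\lfloor c_0K^{-2}/\epsilon\rfloor$, as in the deterministic proof, and $h_1\le B/s$. Both calculations in that proof therefore apply with $s$ in place of $q$. □

### 4.3 Protocols with Any Number of Rounds

The next proof is a rectangle argument, in the spirit of the deterministic lower bounds of Alon et al. (1999).

*Proof of Theorem 1.3.* Put $\tau=t-1$ and $\vartheta=1/\lfloor1/(1000\epsilon)\rfloor$, so that $1000\epsilon\le\vartheta\le1/100$. Let

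$$g=\lfloor\min(d/\tau,\,k/\vartheta)\rfloor,\qquad d_0=g\tau,\qquad\lambda=s\tau/\vartheta.$$

Server $i$ holds a vector $a_i\in\{\pm1\}^{d_0}$. It cuts this vector into $g$ rows, supported on consecutive groups of $\tau$ coordinates, each with label $1$. Then $\mathtt{sd}_\lambda(A)\le\|A\|_F^2/\lambda=g\vartheta\le k$.

Let $\bar a$ be the average of the $a_i$. We have $\lambda x^*/s=(I+A^TA/\lambda)^{-1}\bar a$ and $\|A^TA\|\le\vartheta\lambda$. Moreover, $\lambda\|\hat x-x^*\|^2\le\epsilon\,\mathrm{OPT}\le\epsilon sg$. Hence

$$\|\lambda\hat x/s-\bar a\|\le\left(\vartheta+\sqrt{\epsilon/\vartheta}\right)\sqrt{d_0}\le\sqrt{d_0}/10.$$

If the protocol has cost $B$, then some transcript is shared by a product set $X_1\times\dots\times X_s$, where $X_i$ has density $2^{-b_i}$ and $\sum_ib_i\le B$. Draw $y$ uniformly from $\{\pm1\}^{d_0}$, and let $a_i$ be a nearest point of $X_i$. By the bounded differences inequality, its expected Hamming distance from $y$ is at most $\sqrt{d_0b_i/2}$. The output $\hat x$ does not depend on $y$, so

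$$d_0-\sqrt{2d_0B/s}\le\mathbb{E}\langle\bar a,y\rangle=\mathbb{E}\langle\bar a-\lambda\hat x/s,\,y\rangle\le d_0/10.$$

Thus $B\ge0.4\,sd_0=\Omega(s\min(d,tk/\epsilon))$. □

## 5 Lower Bounds for Streaming Laplacian Solvers

*Proof of Theorem 1.5.* Consider the chain problem with $r=p$, $q=1$, and a different player for each layer. Use Lemma 3.3 with $t=2$ and $m=D=\lfloor c_0\epsilon^{-1/p}\rfloor$, so that (4.1) holds. Let $\delta=m^{-1/2}$. Every row and column of $\delta M_j$ has $\ell_1$-norm at most $1$.

We remove the signs with the double cover of Gremban (1996). The vertices are $w_+$, $w_-$, the triples $(j,a,\sigma)$ with $0\le j\le p$, $a\in[N]$ and $\sigma=\pm$, and one vertex $o_j$ for each player. For both values of $\sigma$, the players hold the following edges.

- Player $j\ge1$ joins $(j,a,\sigma)$ to $(j-1,a',\sigma\,\mathrm{sign}\,M_j(a,a'))$ with weight $\delta|M_j(a,a')|$. It then adds edges to $o_j$ so that its own edges give weighted degree exactly $1$ to every vertex of layers $j-1$ and $j$. Player $p$ increases the weight between $o_p$ and each vertex of layer $p$ by a further $1$.
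- Player $0$ joins $w_\sigma$ to $(0,a,\sigma\,\mathrm{sign}\,x_0(a))$ with weight $|x_0(a)|/\Lambda$. It joins $(0,a,\sigma)$ to $o_0$ with weight $1-|x_0(a)|/\Lambda$, and $w_\sigma$ to $o_0$ with weight $1$.

We can choose a multiple $N=\Omega(V/p)$ of $m$ so that there are at most $V$ vertices.

Assign potential $\sigma z_j(a)$ to $(j,a,\sigma)$, potential $\sigma\Lambda$ to $w_\sigma$, and potential $0$ to each $o_j$. The energy of this assignment is

$$2\left(z^THz-2\langle x_0,z_0\rangle+\Lambda\|x_0\|_1+\Lambda^2\right),$$

where $H$ is the matrix of (4.2) for $\lambda=0$. It is minimized at $z^*$, and the minimum is at most $4\Lambda^2N$.

Let $\hat\phi$ be a correct output. In the inner product defined by $L$, the squared sine of its angle with $\phi$ is at most $\epsilon$, and $\langle\hat\phi,\phi\rangle_L=\hat\phi(w_+)-\hat\phi(w_-)$. Rescale $\hat\phi$ so that this difference is $2\Lambda$. Its energy is then at most $1/(1-\epsilon)$ times the least energy of any potential with that difference.

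Flipping all signs $\sigma$ is an automorphism of the graph. So replacing $\hat\phi$ by its antisymmetric part keeps the difference and does not increase the energy. The result has the form above for some $\hat z$. Since $H\succeq I$, we get $\|\hat z-z^*\|^2\le4\epsilon\Lambda^2N$. Rounding the weights to $O(\log(V/\epsilon))$ bits stays within the slack of Lemma 4.1. The algorithm therefore solves the chain problem.

Stream the players' edges in the order $p,p-1,\dots,0$. In each pass, each player publishes the memory contents after its own edges. With $S$ bits of memory, the cost is $B=p(p+1)S$.

For $j<p$, end epoch $j$ just before player $j$ speaks in pass $j+1$. Let epoch $p$ contain the remaining messages. Player $j$ is then silent in epoch $j$, so the protocol is delayed. The calculation for Theorem 1.2(a) gives $B=\Omega(Nm/p)$. Hence $S=\Omega(V\epsilon^{-1/p}/p^4)$.

For the last statement, suppose $S\le V\log^aV$ for a constant $a$, and $\epsilon\ge V^{-O(1)}$. If $\epsilon^{-1/p}\ge\log^{a+5}V$, then $p=O(\log V)$. Increase $\epsilon$ until equality holds. For large $V$, the bound just proved gives $S=\Omega(V\log^{a+1}V)$, a contradiction. Thus $p\ge\log(1/\epsilon)/((a+5)\log\log V)$. □
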